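\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Law}{\mathrm{Law}}

\begin{document}

\title{Arbitrary tree-like limit laws for the spectral density of random graphs with prescribed generalised degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell$-th generalised degree of a vertex is the number of walks of length $\ell$ that start there. We study the spectral density of a uniformly random graph whose generalised degrees are prescribed up to depth $L$. For fixed $L$ and bounded degrees, the density is asymptotically that of a locally tree-like graph. We prove that beyond depth one there is, up to an arbitrarily small error, no other restriction. Given finitely many probability laws on tree-like densities and $\varepsilon>0$, we construct a single list of generalised degrees that produces these laws, to within $\varepsilon$, at the successive depths $L=2,3,\dots$. Every graph of the given size and degree bound acquires this same list, at all depths, after a fraction $\varepsilon$ of new vertices is added. The degrees in the list depend on the data but not on the size of the graph. If they may grow slowly, the laws are attained exactly in the limit. We also show that even a rough computation of the density from binary-encoded constraints is NP-hard at $L=2$, and we give an ensemble with degrees at most six that has a first-order transition at every depth $L\ge2$.
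\end{abstract}

\section{Introduction}

A basic feature of random matrices, going back to Wigner \cite{Wigner}, is that their spectral density is self-averaging: one large sample has nearly the same eigenvalue distribution as another. The standard sparse random graphs share this feature. For regular graphs \cite{McKay}, Erd\H{o}s--R\'enyi graphs \cite{RB} and graphs with a given degree distribution \cite{Kuhn}, the density converges to a deterministic measure \cite{BL}.

Degrees alone give a crude description of a real network. Bianconi, Coolen and P\'erez Vicente \cite{BCP} therefore studied a hierarchy of ensembles in which the numbers of walks of lengths $1,\dots,L$ from each vertex are fixed. Rogers, P\'erez Vicente, Takeda and P\'erez Castillo \cite{RPTP} analysed the spectral density of these ensembles by the replica method, and asked how it responds when the description of a network is made more or less detailed (see \cite{PC} for a recent review). Their formula takes as input the joint statistics of the generalised degrees of a vertex and its neighbours. These statistics are not among the constraints. They have to be found from saddle-point equations, which were left unsolved for general $L$.

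It is natural to hope that each level of the hierarchy has a definite spectral density, and that these densities approach that of the network as $L$ grows, at least in the absence of short loops. Two known results point this way. Prescribing the statistics of entire tree-like neighbourhoods leads to a unique local limit \cite{BC}, and almost every dense graph is determined by its walk counts \cite{OT,LS}. In the other direction, there are finite graphs on which walk counts are weaker than colour refinement \cite{PS,VZ}, and related realisability problems are NP-complete \cite{EM}. Neither of these facts concerns the typical member of an ensemble.

In this paper we determine, up to closure, everything that the spectral density can do along the hierarchy from depth two onwards. At each depth it can follow any probability law on the densities of locally tree-like graphs, and the laws at different depths can be chosen independently of one another. The list of generalised degrees that achieves this is, moreover, shared by small extensions of \emph{all} networks of the given size and degree bound. Thus the density need not be self-averaging, need not converge as $L$ grows, and need bear no relation to the network being modelled. These statements concern the uniform weight and specially constructed lists, whose maximum degree increases with the accuracy required.

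The proof turns generalised degrees into linear constraints on neighbourhoods, uses these to encode a system of equations, and shows by counting that the ensemble concentrates evenly on the Boolean solutions. Three earlier ideas enter. Changing a graph while preserving an invariant subspace is in the spirit of Godsil--McKay switching \cite{GM}. We describe the changes by signs, as is usual for two-fold covers \cite{BiL}. The preference of the entropy for integral solutions is familiar from the counting of graph covers in coding theory \cite{Von}.

Section 2 defines the ensembles and states the main theorem. Section 3 constructs the lists and finds the statistics of the resulting graphs. Section 4 passes to the spectral density. Section 5 treats computational hardness and an explicit example with small degrees, and Section 6 discusses the results.

\section{Ensemble definitions}

Graphs are finite and simple. If $G$ has adjacency matrix $A$, the $\ell$-th generalised degree of the vertex $i$ is $(A^\ell\one)_i$. A \emph{list} $\bk$ assigns integers $k_i^{(1)},k_i^{(2)},\dots$ to each vertex, and we put $k_i^{(0)}=1$. For $1\le L\le\infty$, let $\sG_L(\bk)$ be the set of graphs whose generalised degrees agree with $\bk$ up to depth $L$. By induction on $\ell$, a graph lies in $\sG_L(\bk)$ if and only if
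\begin{equation}
\sum_{i'\sim i}k_{i'}^{(\ell-1)}=k_i^{(\ell)}\qquad\text{for all vertices $i$ and all }1\le\ell\le L.
\label{local}
\end{equation}
For finite $L$, call $\bk_i=(k_i^{(1)},\dots,k_i^{(L)})$ the \emph{type} of $i$. With $N$ vertices and mean degree $\bar k$, the ensemble of \cite{RPTP} gives $G\in\sG_L(\bk)$ a probability proportional to
\begin{equation}
\prod_{i<i'}\Big(\frac{\bar k}{N}Q(\bk_i,\bk_{i'})\Big)^{A_{ii'}}\Big(1-\frac{\bar k}{N}Q(\bk_i,\bk_{i'})\Big)^{1-A_{ii'}},
\label{weight}
\end{equation}
where $Q\ge0$ is symmetric. The number of edges is fixed, so $Q\equiv1$ gives the uniform distribution. We use the uniform distribution unless another $Q$ is mentioned.

The spectral density $\rho_G$ is the uniform probability measure on the eigenvalues of $A$, counted with multiplicity. We write $\Law_L(\bk)$ for the law of $\rho_G$ when $G$ is uniform in $\sG_L(\bk)$. Densities are compared in the L\'evy metric $d$, and their laws in the associated Prokhorov metric $d_P$. Both metrise weak convergence.

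For a graph $H$, let $\tau_H$ be the density of states of its universal cover. Its $\ell$-th moment is the number, per vertex, of closed walks of length $\ell$ in $H$ that reduce to a point when backtracking steps are cancelled. The set $\sT$ of \emph{tree-like densities} is the weak closure of the set of all $\tau_H$. It contains, for instance, $\delta_0$, the densities of all finite forests and the Kesten--McKay laws.

\begin{theorem}\label{main}
Let $m\ge2$, let $\nu_2,\dots,\nu_m$ be Borel probability measures on $\sT$, and let $\Delta\ge1$ and $\varepsilon>0$. There is a constant $D$, depending on these data, such that for every large $N$ there is a list $\bk$, on at most $(1+\varepsilon)N$ vertices and with degrees at most $D$, that has the following properties.
\begin{enumerate}
\item[(a)] For every $2\le L\le\infty$, we have $d_P\big(\Law_L(\bk),\nu_{\min(L,m)}\big)\le\varepsilon$.
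\item[(b)] Every graph with $N$ vertices and maximum degree at most $\Delta$ is isomorphic to an induced subgraph of a member of $\sG_\infty(\bk)$.
\end{enumerate}
\end{theorem}

The error disappears if the degrees are allowed to grow, however slowly.

\begin{corollary}\label{exact}
Let $\nu_L$, $2\le L\le\infty$, be Borel probability measures on $\sT$, and let $D_N\to\infty$. For large $N$ there are lists $\bk_N$, on $(1+o(1))N$ vertices and with degrees at most $D_N$, such that $\Law_L(\bk_N)\to\nu_L$ for every $2\le L\le\infty$. Property (b) holds for each fixed $\Delta$ and all large $N$.
\end{corollary}

For example, the limiting density can be a Kesten--McKay law at every even depth, $\delta_0$ at every odd depth from three onwards, and a fair coin toss between the two at $L=\infty$. The restriction to $\sT$ in Theorem \ref{main} is necessary, by the following standard observation.

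\begin{proposition}\label{converse}
Fix $D$, a finite $L$ and $Q$. Consider lists on $N\to\infty$ vertices, with degrees at most $D$, for which (\ref{weight}) has positive total mass. Then every moment of $\rho_G-\tau_G$ tends to zero in probability. In particular, every limit law of $\rho_G$ is supported on $\sT$.
\end{proposition}

\section{Asymptotic graph statistics}

\subsection{General calculation}

A \emph{pattern} consists of a finite set $\sC$ of classes, a positive rational size $\sigma_c$ for each class, and a non-negative integer matrix $M$ with zero diagonal such that $\sigma_cM_{cc'}=\sigma_{c'}M_{c'c}$. Thus $M$ is self-adjoint for $\langle f,g\rangle=\sum_c\sigma_cf(c)g(c)$. Let $V_n$ be a set with $\sigma_cn$ vertices in class $c$. Throughout, $n$ is a large multiple of a fixed integer that clears all denominators.

A graph on $V_n$ \emph{follows} the pattern if each vertex of class $c$ has $M_{cc'}$ neighbours in class $c'$. For a subspace $\Phi\subseteq\QQ^\sC$, a graph is \emph{$\Phi$-admissible} if
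\[
\sum_{i'\sim i}f(i')=(Mf)(i)\qquad\text{for all $i\in V_n$ and }f\in\Phi,
\]
where functions of the class are regarded as functions of the vertex.

Graphs that follow a pattern exist for large $n$, by the following elementary fact applied to each pair of classes.

\begin{lemma}\label{bip}
Let two sequences of non-negative integers have equal sums. Suppose that the entries of the first differ by at most one, and that no entry of the second exceeds the length of the first. Then they are the degree sequences of the two parts of a simple bipartite graph.
\end{lemma}

\begin{proof}
Order the first part by decreasing degree. Deal out the edges of the second part to it cyclically, taking the vertices of the second part one after another.
\end{proof}

Generalised degrees can impose admissibility for a chain of invariant subspaces, one subspace at each depth.

\begin{proposition}\label{realise}
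Let $\one\in\Phi_2\subseteq\dots\subseteq\Phi_m$ be $M$-invariant subspaces whose dimension increases by at most one at each step. Put $\Phi_L=\Phi_m$ for $m<L\le\infty$, and let $\eta>0$. One can add at most $\eta n$ vertices to $V_n$ and choose a list $\bk$, with degrees bounded independently of $n$, such that the following holds for every $2\le L\le\infty$. The set $\sG_L(\bk)$ is non-empty, and a uniform member of it induces on $V_n$ a uniform $\Phi_L$-admissible graph.
\end{proposition}

\begin{proof}
We enlarge the pattern twice. The first step delays each new constraint until the right depth, and the second writes the constraints into the degrees.

\emph{Step 1.} For each $L\ge3$ with $\Phi_L\ne\Phi_{L-1}$, choose a non-zero integer vector $\psi_L\in\Phi_L$ orthogonal to $\Phi_{L-1}$. By self-adjointness it is an eigenvector of $M$. Add classes $P^\pm_{L,1},\dots,P^\pm_{L,L-2}$, each of size $1/T$. Fix an integer $B$ exceeding every $|\psi_L(c)|$. Give a vertex of class $c\in\sC$ exactly $B\pm\psi_L(c)$ neighbours in $P^\pm_{L,1}$, and join $P^\pm_{L,t}$ to $P^\pm_{L,t+1}$ by a perfect matching. For a large and suitably divisible $T$, this defines a pattern $(\sC',M')$ whose new classes have total size at most $\eta/2$.

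Extend functions on $\sC$ by zero. Let $g^+_{L,t}$ and $g^-_{L,t}$ be the sum and the difference of the indicators of $P^+_{L,t}$ and $P^-_{L,t}$. For $f\in\QQ^\sC$ we have
\begin{gather*}
M'f=Mf+T\sum_L\big(B\langle\one,f\rangle g^+_{L,1}+\langle\psi_L,f\rangle g^-_{L,1}\big),\\
M'g^\pm_{L,t}=g^\pm_{L,t-1}+g^\pm_{L,t+1}\qquad(1\le t\le L-2),
\end{gather*}
with the conventions $g^+_{L,0}=2B\one_\sC$, $g^-_{L,0}=2\psi_L$ and $g^\pm_{L,L-1}=0$. Hence the span $\Psi_0$ of $\Phi_2$ and all the $g^+_{L,t}$ is $M'$-invariant, and it contains $\one_{\sC'}$. Let $\Psi$ be the span of $\Psi_0$ and the vectors $g^-_{L,L-2}$, and put
\[
\Psi_L=\Psi+M'\Psi+\dots+(M')^{L-2}\Psi .
\]
The $\psi_L$ are orthogonal to each other and to $\one$. So the span of $\psi_L,g^-_{L,1},\dots,g^-_{L,L-2}$ is invariant, and $M'$ acts on this basis as an irreducible tridiagonal matrix. Starting from $g^-_{L,L-2}$, it takes exactly $L-2$ steps to reach $\psi_L$. It follows that $\Psi_L$ is the direct sum of $\Phi_L$ and a space of functions supported on the new classes.

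Therefore $\Psi_L$-admissibility splits into two independent conditions. The graph induced on $V_n$ must be $\Phi_L$-admissible, and the edges with a new endpoint must satisfy conditions that involve no other edges.

\emph{Step 2.} Let $Y$ be the finite set of integer vectors $y$ on $\sC'$ with $\|y\|_1\le2\|M'\one\|_\infty$. By avoiding finitely many hyperplanes, choose an integer vector $\varphi\in\Psi$ such that
\begin{equation}
y\cdot(M')^t\varphi=0\quad\Longrightarrow\quad y\cdot(M')^t\Psi=0\qquad(y\in Y,\ 0\le t<|\sC'|).
\label{generic}
\end{equation}
Here the dot is the unweighted scalar product. Choose an integer $B'$ such that $\pi=B'\one+\varphi-M'\one$ is positive. Add one more class $P$, of size $1/T'$, and give each vertex of class $c\in\sC'$ exactly $\pi(c)$ neighbours in $P$. The class $c$ now has degree $B'+\varphi(c)$, and $P$ has degree $D=T'\sum_c\sigma_c\pi(c)$. Take $T'\ge2/\eta$ suitably divisible and so large that $D>\max_c(B'+\varphi(c))^2$. If $M''$ is the resulting matrix, define the list by $k^{(\ell)}=(M'')^\ell\one$. Every graph that follows $M''$ lies in $\sG_\infty(\bk)$.

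Consider (\ref{local}) at a vertex of class $c\in\sC'$. Its neighbours outside $P$ contribute less than $D$ to its second generalised degree. The equations with $\ell\le2$ therefore force exactly $\pi(c)$ neighbours in $P$, and $(M'\one)(c)$ other neighbours. Let $y$ be the vector of its neighbour counts in $\sC'$ minus the row $c$ of $M'$. Then $y\in Y$, and the equations (\ref{local}) become
\begin{equation}
y\cdot k^{(\ell)}=0\qquad(0\le\ell\le L-1).
\label{ycond}
\end{equation}
On $\sC'$ we have $k^{(1)}=B'\one+\varphi$ and $k^{(\ell+1)}=M'k^{(\ell)}+k^{(\ell)}(P)\,\pi$. Since $\pi-\varphi\in\Psi_0$, induction gives
\[
k^{(\ell)}-(M')^{\ell-1}\varphi\in\Psi_0+\mathrm{span}\{(M')^t\varphi:0\le t\le\ell-2\}\qquad(\ell\ge1).
\]
The first two equations in (\ref{ycond}) give $y\cdot\varphi=0$, so $y$ annihilates $\Psi\supseteq\Psi_0$ by (\ref{generic}). Consequently (\ref{ycond}) is equivalent to $y\cdot(M')^t\varphi=0$ for $0\le t\le L-2$. By (\ref{generic}) and the Cayley--Hamilton theorem, this is equivalent to $y\cdot\Psi_L=0$.

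A member of $\sG_L(\bk)$ thus consists of a $\Psi_L$-admissible graph and a set of edges meeting $P$. These edges must give each vertex of class $c$ exactly $\pi(c)$ neighbours in $P$, and must satisfy (\ref{local}) at the vertices of $P$. Neither condition involves other edges. Together with Step 1, this shows that every member of $\sG_L(\bk)$ is $\Phi_L$-admissible on $V_n$, and that all $\Phi_L$-admissible graphs have the same positive number of extensions.
\end{proof}

\subsection{A pattern with Boolean phases}

Let $r\ge2$, and let $J$ be a finite index set that contains all two-element subsets of $[r]=\{1,\dots,r\}$. For $z\in\{0,1\}^J$, let $H(z)$ be the graph on $[r]$ whose edges are the pairs $j$ with $z_j=1$. A \emph{random $n$-lift} of a graph replaces each vertex by $n$ vertices and each edge by an independent uniform perfect matching.

Let $E_2\supseteq\dots\supseteq E_m$ be affine subspaces of $\QQ^J$, where $E_L$ is obtained from $E_{L-1}$ by one further equation. Put $Z_L=E_L\cap\{0,1\}^J$, and assume that $Z_m$ contains a point $z^0$.

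\begin{proposition}\label{program}
For every $\eta>0$ there are a pattern and subspaces $\Phi_2,\dots,\Phi_m$ as in Proposition \ref{realise} with the following properties. There are $r$ classes of size $1$, called visible, and the other classes have total size at most $\eta$. In a uniform $\Phi_L$-admissible graph, the subgraph induced on the visible classes is, up to $o(1)$ in total variation, a random $n$-lift of $H(z)$ with $z$ uniform in $Z_L$.
\end{proposition}

We construct the pattern here and complete the proof in Section 3.3. Let $K\ge2$ be a large integer, and put $R=\lceil6\sqrt K\rceil+5$.

\paragraph{Blocks and wires.} Let $U$ be the disjoint union of $[r]$, a point $s$, and a set $C_j$ of $R$ points for each $j\in J$. Fix $c_j\in C_j$. Let $F_j$ be the complete graph on $C_j$ together with the edge $c_js$ and, if $j=\{u,v\}$ with $u<v$, the edges $uv$ and $vc_j$. The graphs $F_j$ are connected and edge-disjoint. The equations will be imposed at $s$, and the clique $C_j$ will drive $z_j$ to $0$ or $1$.

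We define an auxiliary graph, whose vertices are called \emph{blocks} and whose edges are called \emph{wires}. Each wire $e$ has an orientation $\omega_e=\pm1$.
\begin{itemize}
\item Each $u\in U$ gives two blocks $u,\bar u$. Each edge $uv$ of $F_j$ gives a wire $uv$ of orientation $+1$ and a wire $\bar u\bar v$ of orientation $-1$.
\item Each vertex $u$ of $F_j$ gives a block $t_{u,j}$, wired to $u$ with orientation $+1$ and to $\bar u$ with orientation $-1$.
\item Six further blocks form two paths $s,p_1,o_1,q_1,\bar s$ and $s,p_2,o_2,q_2,\bar s$. The orientations along each path are $+1,-1,+1,-1$.
\end{itemize}
The wires that come from $F_j$ in the first two items form the \emph{family} $j$. Those in the last item are the \emph{anchor} wires. A wire is \emph{thin}, with width $\theta_e=1/K$, if it comes from an edge inside $C_j$ or meets a block $t_{u,j}$ with $u\in C_j$. All other wires are \emph{thick}, with $\theta_e=1$. A family has $R(R-1)$ thin clique wires, $2R$ other thin wires and at most $12$ thick wires.

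Put $x_e=\omega_e(2z^0_j-1)$ on the family $j$, and $x_e=\omega_e$ on the anchor wires. Let $S$ be the symmetric matrix, indexed by the blocks, with entry $\theta_ex_e$ on each wire $e$ and zeros elsewhere.

\paragraph{Classes.} Each block $b$ has two \emph{sides} $(b,+)$ and $(b,-)$, and each side consists of two classes. A class $c$ has a weight $w_c$ and size $1/w_c$. For $u\in[r]$, the side $(u,+)$ has weights $1$ and $2K-1$, and its class of weight $1$ is visible. All other classes have weight $K$. Note that every side has total weight $2K$.

For a wire $e=bb'$ and a class $c$ in $(b,\kappa)$, put $M_{cc'}=\theta_ew_c$ for both classes $c'$ in $(b',\kappa x_e)$. All other entries of $M$ vanish. The entries are integers, and $\sigma_cM_{cc'}=\theta_e$, so this is a pattern. There are $O(r+|J|\sqrt K)$ blocks, and each invisible class has size at most $1/K$. We fix $K$ so large that the invisible classes have total size at most $\eta$.

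\paragraph{Subspaces.} For a function $f$ on the classes, write its sum over the side $(b,\pm)$ as $\beta_b\pm\zeta_b(f)$. For $c$ in $(b,\kappa)$,
\[
(Mf)(c)=w_c\sum_{e=bb'}\theta_e\big(\beta_{b'}+\kappa x_e\zeta_{b'}(f)\big).
\]
Since all sides have total weight $2K$, this gives
\begin{equation}
\zeta(Mf)=2K\,S\zeta(f).
\label{intertwine}
\end{equation}
Write $[b]$ for the indicator of the block $b$. Let $\sD_L$ be spanned by vectors of the following three kinds.
\begin{enumerate}
\item[(i)] The vectors $[p_1]-[p_2]$, $[o_1]-[o_2]$ and $[q_1]-[q_2]$.
\item[(ii)] For each $v\in U$, the vector
\[
\zeta^v=[v]+[\bar v]-\sum_{j}\ \sum_{u:\,uv\in F_j}\frac{\theta_{uv}}{\theta_{ut_{u,j}}}\,[t_{u,j}],
\]
with $[o_1]+[o_2]$ added when $v=s$.
\item[(iii)] For each equation defining $E_L$, written as $\alpha_0+\sum_j\alpha_j(2z_j-1)=0$, the vector $\alpha_0([p_1]+[q_1])+\sum_j\alpha_j[t_{s,j}]$.
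\end{enumerate}
The span of (i) is $S$-invariant, because the two anchor paths are identical. We have $S\zeta^v=0$: the two non-zero terms cancel at each of the blocks $u$ and $\bar u$ with $uv\in F_j$, at each block $t_{v,j}$, and, when $v=s$, at $p_1,p_2,q_1,q_2$. Finally, $S$ sends the vector in (iii) to $\big(\alpha_0+\sum_j\alpha_j(2z_j^0-1)\big)([s]-[\bar s])=0$.

So $\sD_L$ is $S$-invariant, and by (\ref{intertwine}) the space
\[
\Phi_L=\{f:\zeta(f)\in\sD_L\}
\]
is $M$-invariant. It contains $\one$, and its dimension increases by at most one with $L$.

\paragraph{Admissible graphs.} Say that a graph \emph{has local signs} if all its edges run along wires and the following holds. For each vertex $i$, of class $c$ in $(b,\kappa)$, and each wire $e=bb'$, there is $\xi_e(i)\in[-1,1]$ such that $i$ has exactly $\theta_ew_c(1\pm\xi_e(i))/2$ neighbours in each class of $(b',\pm\kappa)$.

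\begin{lemma}\label{signs}
A graph is $\Phi_L$-admissible if and only if it has local signs and
\begin{enumerate}
\item[(1)] $\xi_e(i)=\omega_e$ on every anchor wire;
\item[(2)] at each vertex $i$, the number $\omega_e\xi_e(i)$ has a common value, written $2z_j(i)-1$, on all wires of the family $j$ that meet the block of $i$;
\item[(3)] $(z_j(i))_{j\in J}\in E_L$ for every vertex $i$ in the blocks $s$ and $\bar s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vector annihilates $\Phi_L$ exactly when it takes the value $\pm\mu_{b'}$ on both classes of $(b',\pm)$, for some $\mu$ that annihilates $\sD_L$. Apply this to the neighbour counts of a vertex $i$ of the block $b$, minus the corresponding row of $M$. If $b'$ is not wired to $b$, then $\mu_{b'}=0$, since counts are non-negative. Admissibility therefore means that the graph has local signs and that
\begin{equation}
\sum_{e=bb'}\theta_e\big(\xi_e(i)-x_e\big)\zeta_{b'}=0\qquad\text{for all }\zeta\in\sD_L .
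\label{signeq}
\end{equation}

At the blocks $p_1,p_2,q_1,q_2$, the choice $\zeta=[o_1]-[o_2]$ fixes the sign on one of the two wires, and $\zeta^s$ then fixes the other. Every anchor wire meets one of these blocks. A sign that is identically $1$ or identically $-1$ at one end of a wire forces the same sign at the other end. This proves (1).

If $uv\in F_j$, then (\ref{signeq}) for $\zeta^v$ at the block $u$ says that the wires $uv$ and $ut_{u,j}$ have equal signs. The same holds at $\bar u$. At $t_{v,j}$, it says that the two wires have opposite signs. These statements together are (2). Given (1), the equations (\ref{signeq}) for the vectors (iii) at $s$ and $\bar s$ are (3).

Every other instance of (\ref{signeq}) for the spanning vectors is empty or involves only anchor wires, and so follows from (1). This proves the converse.
\end{proof}

\subsection{The dominant phases}

\begin{proof}[Proof of Proposition \ref{program}]
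Take a $\Phi_L$-admissible graph and a wire $e$. Counting the edges between two classes from both ends shows that the average of $\xi_e$ is the same over each of the eight classes at the ends of $e$. Each family is connected. By Lemma \ref{signs}, the average of $z_j(i)$ therefore has one value $z_j$ on all classes met by the family $j$, and $z=(z_j)$ lies in $E_L\cap[0,1]^J$. Put $n'=n/K$. On a thin wire all signs are $\pm1$, so $a_j=n'z_j$ is an integer. We count the admissible graphs with a given $z$.

\emph{One wire.} For a wire $e$, put $n_e=\theta_en$ and $d_c=\theta_ew_c$. Define
\[
W_e=n_e!^{\,8}\prod_c d_c!^{\,-2n_e/d_c},\qquad W=\prod_eW_e,
\]
where $c$ runs over the eight classes at the ends of $e$. Let $m_i=d_c(1+\xi_e(i))/2$. These integers have the same sum $a$ over each of the eight classes. Of the sixteen pairs of classes across $e$, eight are joined by $a$ edges and eight by $n_e-a$ edges.

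The number of simple bipartite graphs with $a$ edges and given degrees is at most $a!$ divided by the product of the factorials of the degrees. Each vertex belongs to two pairs in which it has degree $m_i$, and to two in which it has degree $d_c-m_i$. For given $a$, the number of ways to place the edges along $e$ is therefore at most
\begin{equation}
W_e\binom{n_e}{a}^{-8}\prod_c\ \sum_{(m_i)}\ \prod_{i\in c}\binom{d_c}{m_i}^2\ \le\ W_e\binom{n_e}{a}^{8}.
\label{wire}
\end{equation}
Here we used Vandermonde's identity $\sum_{(m_i)}\prod_{i\in c}\binom{d_c}{m_i}=\binom{n_e}{a}$.

\emph{One family.} Write $\Gamma_j=\binom{n'}{a_j}$. The clique wires of the family $j$ meet $2R$ blocks, and hence $8R$ classes. By Lemma \ref{signs}(2), each vertex in these classes has a single value $z_j(i)\in\{0,1\}$ that fixes all its signs. There are $\Gamma_j^{8R}$ choices for these values. Once they are chosen, each clique wire consists of sixteen perfect matchings, which can be placed in $W_e\Gamma_j^{-8}$ ways.

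For the other wires we use (\ref{wire}). Each of the $2R$ thin ones contributes at most $W_e\Gamma_j^8$. Let $h$ be the binary entropy function, with natural logarithms. If $0<a_j<n'$, then $\Gamma_j\ge n'$, and so
\[
\binom{n}{Ka_j}\le e^{Kn'h(z_j)}\le\big((n'+1)\Gamma_j\big)^K\le\Gamma_j^{3K}.
\]
The outer inequality is trivial if $a_j\in\{0,n'\}$. Each thick wire thus contributes at most $W_e\Gamma_j^{24K}$. The total exponent of $\Gamma_j$ is at most
\[
8R-8R(R-1)+16R+288K=-8R(R-4)+288K\le-1,
\]
by the choice of $R$. An anchor wire contributes at most $W_e$. Hence at most $W\prod_j\Gamma_j^{-1}$ admissible graphs have a given $z$. The number with $z\notin\{0,1\}^J$ is at most
\begin{equation}
W\Bigg[\bigg(2+\sum_{0<a<n'}\binom{n'}{a}^{-1}\bigg)^{|J|}-2^{|J|}\Bigg]=O(W/n).
\label{mixed}
\end{equation}

\emph{Boolean points.} Let $z\in Z_L$. All local signs are now determined, and by Lemma \ref{signs} every graph with these signs is admissible. Each wire consists of eight biregular bipartite graphs, which can be chosen independently. For fixed $d_1,d_2$, the number of simple bipartite graphs with $a$ edges and degrees $d_1,d_2$ on the two parts is
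\[
(1+o(1))\,a!\;d_1!^{\,-a/d_1}\,d_2!^{\,-a/d_2}\,e^{-(d_1-1)(d_2-1)/2}
\]
as $a\to\infty$ \cite{BBK}. On a thick wire, the numbers $d_c-1$ sum to $2K-2$ over every side. Such a wire can therefore be placed in $(1+o(1))W_ee^{-(2K-2)^2}$ ways, whichever sign it has. A thin wire can be placed in exactly $W_e$ ways.

So each $z\in Z_L$ accounts for $(\gamma+o(1))W$ graphs, with a constant $\gamma>0$ that does not depend on $z$. By (\ref{mixed}), $z$ is asymptotically uniform on $Z_L$. Finally, fix $z\in Z_L$ and $j=\{u,v\}$. If $z_j=1$, the wire $uv$ joins $(u,+)$ to $(v,+)$, and the two visible classes are joined by a uniform perfect matching. If $z_j=0$, there is no edge between them. The matchings are independent, so the visible graph is a random $n$-lift of $H(z)$.
\end{proof}

\section{The spectral density of constrained graphs}

\subsection{General restriction}

\begin{proof}[Proof of Proposition \ref{converse}]
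The number of types is bounded. Condition on the number of neighbours of each type at each vertex. This fixes the weight (\ref{weight}). The graph is then a union of independent uniform simple graphs with prescribed degrees, one for each pair of types.

Fix $\eta>0$ and discard the pairs with fewer than $\eta N$ edges. This removes $O(\eta N)$ edges. Each remaining graph is a uniform pairing of half-edges conditioned to be simple, and simplicity has probability bounded away from zero \cite{BBK,Bol}. The expected number of cycles of length $\ell$ in the union of the pairings is at most $N^\ell D^{2\ell}(\eta N-2\ell)^{-\ell}=O(1)$.

Since $\eta$ is arbitrary, the fraction of vertices whose ball of a given radius contains a cycle tends to zero in probability. The other vertices contribute equally to the corresponding moments of $\rho_G$ and $\tau_G$. Both measures are supported in $[-D,D]$, so also $d(\rho_G,\tau_G)\to0$ in probability.
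\end{proof}

The same cycle count applies to a random $n$-lift $G$ of a fixed graph $H$. Since $\tau_G=\tau_H$, we obtain
\begin{equation}
\rho_G\to\tau_H\quad\text{in probability.}
\label{lift}
\end{equation}

\subsection{Levels of approximation}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\eta=\varepsilon/4$. For each $2\le L\le m$, choose a finite family of graphs $(H_\lambda)_{\lambda\in I_L}$ such that the law of $\tau_{H_\lambda}$, with $\lambda$ uniform in $I_L$, is within $\eta$ of $\nu_L$. This is possible because the $\tau_H$ form a countable dense subset of $\sT$. We take the index sets to be disjoint.

Replacing a graph by disjoint copies of itself does not change $\tau_H$. We may therefore assume that all $H_\lambda$ have the vertex set $[r]$, with $r>\Delta^2$. By repeating the families, starting from $L=m$, we may also assume that
\begin{equation}
\eta\,|I_L|\ge2^{\binom r2}+\sum_{L'>L}|I_{L'}|.
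\label{sizes}
\end{equation}

We use two variables $z_j,z'_j$ for each pair $j\subseteq[r]$, a variable $y_\lambda$ for each $\lambda\in I_2\cup\dots\cup I_m$, and one more variable $y_*$. Let $E_2$ be defined by
\begin{equation}
y_*+\sum_\lambda y_\lambda=1,\qquad z_j+z'_j=y_*+2\sum_{\lambda:\ j\text{ is an edge of }H_\lambda}y_\lambda .
\label{system}
\end{equation}
For $3\le L\le m$, obtain $E_L$ from $E_{L-1}$ by adding the equation $\sum_{\lambda\in I_{L-1}}y_\lambda=0$. The set $Z_L$ contains one point for each $\lambda\in I_L\cup\dots\cup I_m$, and the graph of this point is $H_\lambda$. Its only other points are the $2^{\binom r2}$ with $y_*=1$.

Apply Propositions \ref{program} and \ref{realise}, taking the least permitted $n\ge N/r+K+1$. We obtain a list $\bk$ with bounded degrees. It has $rn=N+O(1)$ visible vertices and at most $2\eta n\le\eta rn$ others. For large $N$ the total is at most $(1+\varepsilon)N$.

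\emph{Proof of (a).} Let $G$ be uniform in $\sG_L(\bk)$, and put $\bar L=\min(L,m)$. By the two propositions and (\ref{sizes}), the visible subgraph is, up to $\eta+o(1)$ in total variation, a random lift of $H_\lambda$ with $\lambda$ uniform in $I_{\bar L}$. By (\ref{lift}), the law of its density is within $2\eta+o(1)$ of $\nu_{\bar L}$. This law depends only on $\bar L$, so the error is uniform in $L$.

By Cauchy interlacing, deleting a fraction at most $\eta$ of the vertices changes the distribution function of the eigenvalues by at most $\eta$. Hence $d_P(\Law_L(\bk),\nu_{\bar L})\le3\eta+o(1)$, which proves (a).

\emph{Proof of (b).} Let $G_0$ have $N$ vertices and degrees at most $\Delta$. The Hajnal--Szemer\'edi theorem \cite{HS} states that a graph of maximum degree less than $r$ has a proper $r$-colouring whose colour classes differ in size by at most one. Apply it to the square of $G_0$, which has maximum degree at most $\Delta^2$. Then $G_0$ has no edge within a colour, and its edges between two colours form a matching.

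Place the colours in the $r$ visible classes. Each class has at least $K$ spare vertices. By adding edges between spare vertices, extend the matching for each pair $j$ to one whose size is a multiple of $K$, and call this size $nz_j$. The graph $G_0$ remains an induced subgraph. Put $z'_j=1-z_j$, $y_*=1$ and $y_\lambda=0$.

We now choose local values, as in Lemma \ref{signs}, whose class averages are these numbers. For $y_*$ and the $y_\lambda$ they are constant. For $z_j$ we proceed as follows.
\begin{itemize}
\item In a visible class, $z_j(i)=1$ if $i$ is covered by the matching $j$, and $z_j(i)=0$ otherwise.
\item In a class met by a thin wire, $z_j(i)\in\{0,1\}$. This is possible because $nz_j/K$ is an integer.
\item In any other class $c$, the numbers $w_cz_j(i)$ are integers that differ by at most one.
\end{itemize}
The last two rules are also used for $z'_j$, and in the blocks $s,\bar s$ we take $z'_j(i)=1-z_j(i)$. Every vertex of these two blocks then satisfies all the equations of $E_m$. On the anchor wires we take $\xi_e=\omega_e$.

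It remains to place the edges between each pair of classes. Between visible classes we use the given matchings, and along thin wires any matchings will do. A thick wire has an end that is met by no thin wire. The required degrees in each class at that end differ by at most one, and all required degrees are at most $2K$, so Lemma \ref{bip} applies for large $n$. By Lemma \ref{signs} the resulting graph is $\Phi_m$-admissible. By Proposition \ref{realise} it is induced by a member of $\sG_\infty(\bk)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
For each $m$, apply Theorem \ref{main} with $\Delta=m$, $\varepsilon=1/m$ and the laws $\nu_2,\dots,\nu_{m-1},\nu_\infty$. Let $m=m(N)$ tend to infinity so slowly that the theorem applies at $N$ and its constant $D$ is at most $D_N$.
\end{proof}

\section{Examples}

\subsection{Case $L=2$. Computational hardness}

Once the joint statistics of neighbouring types are known, the density can be evaluated by population dynamics \cite{RPTP}. Starting from the constraints alone, even a rough evaluation is hard.

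\begin{proposition}
Let the input be a finite set of pairs $(k^{(1)},k^{(2)})$ with multiplicities, all written in binary. Let $G_t$ be uniform in the depth-two ensemble with $t$ times these multiplicities. It is NP-hard to distinguish between the following two cases, each understood to hold with probability at least $0.9$ for all large $t$:
\[
d(\rho_{G_t},\delta_0)\le0.1,\qquad\qquad d\big(\rho_{G_t},\tfrac12(\delta_{-1}+\delta_1)\big)\le0.1 .
\]
\end{proposition}

\begin{proof}
It is NP-complete to decide whether an integer system $By=b$ has a Boolean solution \cite{Karp}. Add ten variables that occur in no equation, so that a solvable system has at least $2^{10}$ solutions. Take $r=2$ and $m=2$, write $z$ for the variable of the only pair, and define $E_2$ by
\[
By=zb,\qquad y_i+y'_i=z\quad\text{for all }i.
\]
The origin is the only Boolean solution with $z=0$, and we take it as $z^0$. The solutions with $z=1$ correspond to those of $By=b$. The visible graph is empty when $z=0$ and is a perfect matching when $z=1$. Propositions \ref{program} and \ref{realise} with $\eta=0.1$, together with interlacing, give the first case if the system is unsolvable and the second if it is solvable.

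The construction takes polynomial time. One can take $K=O(|J|^2)$, so the number of classes and the entries of $M$ are polynomially bounded. Step 1 of Proposition \ref{realise} is void, and (\ref{generic}) is needed only for the zeroth power. Gaussian elimination gives an integer basis $f_1,f_2,\dots$ of $\Phi_2$ of polynomial bit length. Then $\varphi=\sum_iX^if_i$ will do, for an integer $X>4\|M\one\|_\infty\max_i\|f_i\|_\infty$. The numbers $B'$ and $T'$, the types and their multiplicities all have polynomial bit length.
\end{proof}

\subsection{A first-order transition with small degrees}

The mechanism of Section 3.3 already operates with degrees at most six. Let $n$ be even, and take $6n$, $n$, $3n$ and $2n$ vertices with
\[
(k^{(1)},k^{(2)})=(2,11),\quad(3,15),\quad(5,19),\quad(6,21),
\]
respectively. A vertex of degree 2 must have neighbours of degrees 5 and 6. A vertex of degree 5 can have at most two neighbours of degree 2, and one of degree 6 at most three. Counting edges shows that these bounds are attained at every vertex. Removing the vertices of degree 2 therefore leaves a cubic graph, which we call the core. The three core neighbours of a core vertex have degrees summing to 15, and so these degrees are $\{5,5,5\}$ or $\{3,6,6\}$.

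It follows that the functions $f$ of the degree with $f(3)+2f(6)=3f(5)$ form an invariant subspace, on which all these graphs act in the same way. This subspace contains $\one$. All generalised degrees are thus determined, and the ensemble is the same for every $L\ge2$.

Let $a$ be the number of vertices of degree 3 with neighbours $\{5,5,5\}$, and put $b=n-a$. Counting edges shows that $3a$ vertices of degree 5 have core neighbours $\{3,6,6\}$, that $2a$ vertices of degree 6 have core neighbours $\{5,5,5\}$, and that $b$ is even. By pairing half-edges, the number of cores is
\[
\binom na\binom{2n}{2a}\binom{3n}{3a}\,\frac{(3a)!\,(6a)!\;(9b-1)!!\,(b-1)!!\,(2b)!\,(4b-1)!!}{6^{3n}\,2^{3n}}
\]
times the probability that the pairing is simple, which is bounded away from zero. The vertices of degree 2 can be attached in a number of ways that does not depend on $a$. A fixed positive $Q$ contributes a factor $e^{\chi a+O(1)}$, where $\chi$ is a constant that vanishes for $Q\equiv1$. With $\alpha=a/n$, Stirling's formula gives
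\begin{equation}
\Pr(a)\propto\exp\big(n\,[\chi\alpha-3h(\alpha)]+O(\log n)\big).
\label{convex}
\end{equation}

The exponent is strictly convex in $\alpha$. Hence $\alpha\to0$ in probability if $\chi<0$, and $\alpha\to1$ if $\chi>0$. For $\chi=0$ it concentrates near $\{0,1\}$. No positive $Q$ produces an intermediate value. In particular, the point $\alpha=\frac12$, where neighbouring degrees in the core are uncorrelated, is stationary for $Q\equiv1$ but is a minimum of the entropy.

The two phases have different spectral densities. The tenth moment of $\tau_G$ is a linear combination of the homomorphism counts, per vertex, of trees with at most five edges. Those with exactly five edges have positive coefficients. If a tree has at most one vertex of degree three or more, its count is a sum over vertices of products of generalised degrees, and so is fixed by the list. The only other tree is the double star, with count $2\sum k_i^2k_{i'}^2$, summed over edges, where $k=k^{(1)}$. The core contributes $6075a+6093b$ to this sum, and the other edges contribute a constant. By Proposition \ref{converse}, the tenth moment of $\rho_G$ is asymptotically a non-constant affine function of $\alpha$.

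Raising the value of $Q$ on pairs of vertices of degree 5 makes $\chi$ negative, and lowering it makes $\chi$ positive. The limiting tenth moment therefore jumps at the uniform weight.

\section{Conclusions}

Theorem \ref{main} and Proposition \ref{converse} identify the closure of the set of limit laws that bounded-degree lists can produce at the depths $2,\dots,m$. It consists of all tuples of laws on $\sT$. The self-averaging of graphs with given degrees can thus fail as soon as one more level of constraints is added, and adding further levels need not restore it. By part (b) of the theorem, any chosen behaviour can be forced, to within $\varepsilon$, on the hierarchy fitted to any large bounded-degree network, by an extension that changes the network's own density by at most $\varepsilon$.

These results do not contradict the formula of \cite{RPTP} for the density in terms of the joint statistics of neighbouring types. They concern the step that precedes it, from the constraints to those statistics. That step can have several equally likely outcomes and is NP-hard in general. As (\ref{convex}) shows, it can also leave realisable statistics out of reach of every positive weight $Q$. A model that is meant to reproduce a spectrum should therefore prescribe the joint statistics directly.

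Two questions remain. First, the maximum degree in Theorem \ref{main} must in general grow as $\varepsilon\to0$, since the mean degree fixes the second moment of the density. We do not know which laws occur under a fixed degree bound. Second, our lists are constructed for the purpose. It would be useful to have a condition, checkable on the list of a real network, which guarantees that a single phase dominates.

\begin{thebibliography}{99}
\bibitem{Wigner} Wigner E P 1958 {\em Ann. Math.} {\bf 67} 325
\bibitem{McKay} McKay B D 1981 {\em Linear Algebra Appl.} {\bf 40} 203
\bibitem{RB} Rodgers G J and Bray A J 1988 {\em Phys. Rev. B} {\bf 37} 3557
\bibitem{Kuhn} K\"uhn R 2008 {\em J. Phys. A} {\bf 41} 295002
\bibitem{BL} Bordenave C and Lelarge M 2010 {\em Random Struct. Alg.} {\bf 37} 332
\bibitem{BCP} Bianconi G, Coolen A C C and P\'erez Vicente C J 2008 {\em Phys. Rev. E} {\bf 78} 016114
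\bibitem{RPTP} Rogers T, P\'erez Vicente C, Takeda K and P\'erez Castillo I 2010 Spectral density of random graphs with topological constraints {\em J. Phys. A} {\bf 43} 195002
\bibitem{PC} P\'erez Castillo I 2026 Statistical mechanics of random matrices, arXiv:2606.08706
\bibitem{BC} Bordenave C and Caputo P 2015 {\em Probab. Theory Relat. Fields} {\bf 163} 149
\bibitem{OT} O'Rourke S and Touri B 2016 {\em SIAM J. Control Optim.} {\bf 54} 3347
\bibitem{LS} Liu F and Siemons J 2019 Unlocking the walk matrix of a graph, arXiv:1911.00062
\bibitem{PS} Powers D L and Sulaiman M M 1982 {\em Linear Algebra Appl.} {\bf 48} 145
\bibitem{VZ} Verbitsky O and Zhukovskii M 2023 Canonization of a random graph by two matrix-vector multiplications, arXiv:2312.03686
\bibitem{EM} Erd\H{o}s P L and Mikl\'os I 2018 {\em J. Combin.} {\bf 9} 553
\bibitem{GM} Godsil C D and McKay B D 1982 {\em Aequationes Math.} {\bf 25} 257
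\bibitem{BiL} Bilu Y and Linial N 2006 {\em Combinatorica} {\bf 26} 495
\bibitem{Von} Vontobel P O 2013 {\em IEEE Trans. Inf. Theory} {\bf 59} 6018
\bibitem{BBK} B\'ek\'essy A, B\'ek\'essy P and Koml\'os J 1972 {\em Studia Sci. Math. Hungar.} {\bf 7} 343
\bibitem{Bol} Bollob\'as B 1980 {\em European J. Combin.} {\bf 1} 311
\bibitem{HS} Hajnal A and Szemer\'edi E 1970 {\em Combinatorial Theory and its Applications II} (Amsterdam: North-Holland) p 601
\bibitem{Karp} Karp R M 1972 {\em Complexity of Computer Computations} (New York: Plenum) p 85
\end{thebibliography}

\end{document}
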